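# On the Dimension of Bilinear Models for Forests, Votes and Other Comparison Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear model labels a pair of objects by the sign of an inner product of their embeddings. We determine the dimension that such models need for rules defined by comparing numbers, such as tree ensembles and votes among rankings. On every sufficiently large domain, this dimension is *exactly* the number of leaves of the smallest decision tree for the rule. When errors are allowed, it is governed by randomized tree size. In particular, the majority vote of $k$ rankings needs dimension exactly $\binom{k+1}{(k+1)/2}$ in the worst case. We also find the exact dimension of keyword matching and refute a conjecture on the dimension of doubly regular tournaments.

## 1 Introduction

Many learning methods represent a binary relation by embedding its two arguments and taking an inner product. Examples are linear classifiers over a fixed feature map (Ben-David, Eiron, and Simon 2002), models of intransitive preferences (Chen and Joachims 2016), and dense retrievers. The smallest dimension that reproduces the relation is its *sign rank*, or dimension complexity. It is known exactly for few natural relations.

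The relations to be learned are often generated by comparisons. A forest compares features with thresholds, and a panel of annotators compares two items and votes. Rajkumar, Veerathu, and Mir (2021) ask how structural knowledge about a preference relation translates into an embedding dimension. To our knowledge, the published bounds leave this open even for the majority of $k$ rankings. Counting gives a lower bound of $\Omega(k\log k)$, and a standard construction gives an upper bound of $2^{O(k)}$.

In this paper, we answer the question for every comparison rule. A decision tree with $L$ leaves is easily turned into a bilinear model of dimension $L$. We prove the converse: on a large enough domain, every model of dimension $d$ yields a tree with at most $d$ leaves. We make no assumption on the margin, precision or form of the embeddings. Tab. 1 lists our results.

**Table 1.** Main results. All values hold for sufficiently large domains.

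| Relation | Dimension | Reference |
|---|---|---|
| Any comparison rule $F$ | tree size $L(F)$ | Th. 1 |
| Any forest with movable thresholds | size of the smallest equivalent tree | Th. 3 |
| At least $t$ of $k$ stumps | $\binom{k+1}{t}$ | Cor. 1 |
| Majority of $k$ stumps, fixed error $\varepsilon<1/2$ | $2^{\Theta(k)}$ | Cor. 2 |
| Majority of $k$ rankings, $k$ odd | $\binom{k+1}{(k+1)/2}$ | Th. 5 |
| Matching $a$ keywords against $b$ keywords | $2\binom{a+b}{a}-1$ | Th. 7 |

## 2 Comparison Rules

### 2.1 Preliminaries

Let $M$ be a finite matrix with entries $\pm1$. A *bilinear model* of dimension $d$ assigns vectors $u_x,v_y\in\mathbb R^d$ to its rows and columns and has scores $m(x,y)=\langle u_x,v_y\rangle$. It *represents* $M$ if $M(x,y)\,m(x,y)>0$ for all $x,y$. The sign rank $\operatorname{sr}(M)$ is the least dimension of such a model.

Fix $a,b\ge1$. Let the rows be the increasing tuples $x\in[N]^a$ and the columns the increasing tuples $y\in[N]^b$. We also treat these tuples as sets. The *type* of $(x,y)$ is the vector $p$ with
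$$p_i=|\{j: y_j<x_i\}|.$$
The types are thus the $\binom{a+b}{a}$ integer vectors with $0\le p_1\le\dots\le p_a\le b$.

A *comparison rule* is a map $F$ from types to $\{\pm1\}$. Its matrix $M_{F,N}$ has entry $F(p)$ at every pair of type $p$. Its *tree size* $L(F)$ is the least number of leaves of a decision tree that computes $F$ with tests "$x_i>y_j$?", or equivalently "$p_i\ge j$?".

We use Ramsey's theorem in the following form. For all $t,c,n$, every $c$-coloring of the $t$-tuples over a large enough ordered set admits an $n$-element subset on which the color of a tuple depends only on its *order pattern*. The order pattern records the relations $<,=,>$ among the entries.

### 2.2 Examples

**Forests.** Suppose that feature $i\in[k]$ is cut into bins $0,\dots,b_i$ by $b_i$ increasing thresholds. Any ensemble of axis-aligned trees with these thresholds computes a function $G:\prod_i\{0,\dots,b_i\}\to\{\pm1\}$ of the bins. Moving the thresholds gives a hypothesis class. Its matrix $M_{G,N}$ has a row for each instance in $[N]^k$ and a column for each choice of thresholds in $[N]$. We write $L(G)$ for the number of leaves of the smallest single axis-aligned tree for $G$. This is the smallest born-again tree of Vidal and Schiffer (2020).

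**Votes.** Let $f:\{\pm1\}^k\to\{\pm1\}$ satisfy $f(-z)=-f(z)$. Each of $k$ voters gives the items distinct integer scores $r_i(\cdot)$. Item $x$ beats item $y$ if $f(z)=1$, where $z_i=\operatorname{sign}(r_i(x)-r_i(y))$. This defines a tournament. Its *rank* is the least rank of a skew-symmetric matrix that is positive exactly where $x$ beats $y$.

**Keyword matching.** Rows are $a$-subsets and columns are $b$-subsets of a vocabulary $[N]$. The matrix $K_{a,b,N}$ is $+1$ on disjoint pairs and $-1$ elsewhere. This relation depends on ties, so it is not a comparison rule and needs an additional argument.

## 3 Dimension and Tree Size

**Theorem 1.** *For every comparison rule $F$ and all sufficiently large $N$, $\operatorname{sr}(M_{F,N})=L(F)$.*

We first turn trees into models, and then models into trees.

### 3.1 From Trees to Models

The following construction is a version of a known one (Hatami et al. 2022; Göös et al. 2025).

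**Lemma 1.** *Let the rows and columns of $M$ be integer tuples. If a tree with $L$ leaves and tests "$x_i>y_j$?" computes $M$, then $\operatorname{sr}(M)\le L$.*

*Proof.* A leaf is represented by a constant score. Suppose that the root tests $x_i>y_j$, and that $m_+$ and $m_-$ represent the functions computed by its yes- and no-subtrees. Set
$$m(x,y)=\kappa^{\,x_i-y_j-1/2}\,m_+(x,y)+\kappa^{\,y_j-x_i+1/2}\,m_-(x,y).$$
For large $\kappa$, the summand selected by the test determines the sign. The powers of $\kappa$ only rescale rows and columns, so $\operatorname{rank}m\le\operatorname{rank}m_++\operatorname{rank}m_-$. ∎

### 3.2 From Models to Trees

Th. 1 follows from Lemma 1 and the next theorem, applied with $d=L(F)-1$ when $L(F)>1$.

**Theorem 2.** *For all $a,b,d\ge1$ there is an $N_0$ with the following property. If $N\ge N_0$ and a model of dimension $d$ has the sign of $M_{F,N}$ on all disjoint pairs $(x,y)$, then $L(F)\le d$.*

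The proof takes the rest of this section. We write the model as a sum of at most $d$ rank-one terms, one of which dominates on each type. We then find a comparison that splits the dominant terms into two disjoint groups, and recurse.

Fix a model as in the theorem. Note that all $u_x$ are nonzero. We shrink the domain $[N]$ several times, by Ramsey's theorem or by discarding boundedly many elements. The arities and numbers of colors are bounded in terms of $a,b,d$. The remaining domain $H$ is therefore as large as we wish if $N_0$ is large enough.

Write $x\prec x'$ if $\max x<\min x'$. A *chain* is a sequence of rows that increases under $\prec$.

**Lemma 2.** *After shrinking the domain, we can write $m(x,y)=\sum_{l=1}^r g_l(x)c_l(y)$, where $r\le d$, all $g_l$ are positive, and*
$$\frac{g_l(x')}{g_{l'}(x')}>2\,\frac{g_l(x)}{g_{l'}(x)}\qquad\text{whenever } l>l' \text{ and } x\prec x'. \tag{1}$$

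*Proof.* Shrink the domain so that, for each $t\le d+1$, the vectors $u_x$ of all chains of length $t$ have the same rank. Let $r$ be the largest length at which these vectors are independent. Then $1\le r\le d$.

Take the chain formed by the first $ra$ elements, and let $U$ be the span of its vectors. Every row $x$ to the right of this chain has $u_x\in U$. Discard these $ra$ elements and identify $U$ with $\mathbb R^r$. Inside determinants we write $x$ for $u_x$. All chains of length $r$ have nonzero determinant. After shrinking again and choosing the orientation of $U$, all these determinants are positive.

Fix $l<r$. Given a prefix of $l-1$ rows and a suffix of $r-l-1$ rows, let $[s,t]$ be the determinant of the prefix, $s$, $t$ and the suffix. Suppose that the prefix, $s_1,\dots,s_4$ and the suffix form a chain. The three-term Plücker identity gives
$$\chi(s_1,s_2,s_3,s_4):=\frac{[s_1,s_3][s_2,s_4]}{[s_1,s_2][s_3,s_4]}=1+\frac{[s_1,s_4][s_2,s_3]}{[s_1,s_2][s_3,s_4]}>1 .$$
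Shrink the domain so that, for each $l$, the inequality $\chi>2$ holds for all such chains or for none. With five rows between the prefix and the suffix,
$$\bigl(\chi(s_1,s_2,s_3,s_4)-1\bigr)\bigl(\chi(s_2,s_3,s_4,s_5)-1\bigr)=\chi(s_1,s_2,s_4,s_5)>1 .$$
One factor exceeds $1$, so $\chi>2$ holds for all such chains.

Now set aside a chain $\alpha_1\prec\dots\prec\alpha_r$ at the left end of the domain and a chain $\beta_1\prec\dots\prec\beta_r$ at the right end. Define
$$g_l(x)=\det(\alpha_1,\dots,\alpha_{l-1},x,\beta_{l+1},\dots,\beta_r).$$
This is a linear function of $u_x$, and it is positive on the remaining rows. We have $g_l(\alpha_j)=0$ for $j<l$ and $g_l(\alpha_l)>0$. The $g_l$ thus form a basis of the dual of $U$, which gives the expansion of $m$.

Finally, use the prefix $\alpha_1,\dots,\alpha_{l-1}$ and the suffix $\beta_{l+2},\dots,\beta_r$. Then $g_l(x)=[x,\beta_{l+1}]$ and $g_{l+1}(x)=[\alpha_l,x]$. For $x\prec x'$ we obtain
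$$\frac{g_{l+1}(x')\,g_l(x)}{g_l(x')\,g_{l+1}(x)}=\chi(\alpha_l,x,x',\beta_{l+1})>2 .$$
Multiplying over consecutive indices proves (1). ∎

Shrink the domain so that the sign $\sigma_l$ of $c_l(y)$ does not depend on $y$, and drop the indices with $\sigma_l=0$. Then
$$m=\sum_l\sigma_lT_l,\qquad T_l(x,y)=g_l(x)\,|c_l(y)|>0 .$$
Shrink it a last time to obtain the following property.

> **(H)** For all $l,l'$, whether $T_l(x,y)>d\,T_{l'}(x,y)$ depends only on the order pattern of $(x,y)$.

The order pattern of a disjoint pair is determined by its type.

Choose a large set $J\subset H$ that leaves at least $b$ *spare* elements of $H$ before its first element, between any two of its elements, and after its last element.

**Lemma 3.** *Every type $p$ has a* leader $\ell(p)$ *such that $T_{\ell(p)}>d\,T_l$ for all $l\ne\ell(p)$ on all disjoint pairs of type $p$. In particular, $F(p)=\sigma_{\ell(p)}$.*

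*Proof.* By (H), it suffices to rule out indices $l>l'$ with $1/d\le T_l/T_{l'}\le d$ on all disjoint pairs of type $p$. Suppose that they exist, and set $\rho=g_l/g_{l'}$.

Let $x,x'\subset J$ be rows that differ in a single position. Using spare elements, we can choose one column $y$ for which both $(x,y)$ and $(x',y)$ have type $p$. Comparing $T_l/T_{l'}$ at these two pairs gives $\rho(x')\le d^2\rho(x)$.

Any rows $x\prec x'$ in $J$ are joined by $a$ such moves, made from the last position to the first. Hence $\rho(x')\le d^{2a}\rho(x)$. By (1), however, $\rho$ at least doubles from each row of a chain to the next. A long enough chain in $J$ gives a contradiction.

The leader exceeds the sum of the fewer than $d$ other terms, so it determines the sign of $m$. ∎

We next compare the leaders of neighboring types. Set $t_0=2ab+3$. Choose blocks $I_1<\dots<I_a$ in $J$, each with more than $d^2t_0+2$ elements, and let $X=I_1\times\dots\times I_a$. Write $l\to_i l'$ if
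$$\frac{g_{l'}(x)}{g_l(x)}>\frac{g_{l'}(x')}{g_l(x')}\qquad\text{for all }x,x'\in X\text{ with }x_i>x'_i .$$
This relation is transitive and irreflexive. When $l\to_i l'$, we call the move from $l$ to $l'$ an *upward step in coordinate $i$*, and the reverse move a *downward step*.

An *edge* is a pair of types $(p,p+\mathbf 1_i)$, where $\mathbf 1_i$ is the $i$-th unit vector.

**Lemma 4.** *If the ends of an edge $(p,p+\mathbf 1_i)$ have different leaders, then $\ell(p)\to_i\ell(p+\mathbf 1_i)$.*

*Proof.* Let $x,x'\in X$ with $x_i>x_i'$, and set $j=p_i+1$. Using spare elements before, between and after the blocks, choose a column $y$ that forms type $p$ with every row of $X$. Since $p+\mathbf 1_i$ is a type, $y_j$ lies in the gap just after $I_i$ and is the first entry there.

Move $y_j$ to a spare element between $x'_i$ and $x_i$. Now $(x',y)$ has type $p$ and $(x,y)$ has type $p+\mathbf 1_i$. The ratio $T_{\ell(p+\mathbf 1_i)}/T_{\ell(p)}$ is thus larger at $(x,y)$ than at $(x',y)$. Cancelling the factors that depend on $y$ proves the claim. ∎

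**Lemma 5.** *The steps can be given positive lengths, unchanged by reversal, with the following properties.*

1. *Lengths add along $l\to_i l'\to_i l''$.*
2. *Consider a nonempty walk of at most $t_0$ steps, and let $i$ be the coordinate of one of its longest steps. If all its steps in coordinate $i$ have the same direction, then its first and last indices differ.*

*Proof.* For a base point $z\in X$, let $s_i(l)$ be the change in $\log g_l$ when the $i$-th entry goes from $\min I_i$ to $\max I_i$ and the other entries are those of $z$. We choose $z$ so that $l\to_i l'$ implies
$$s_i(l')-s_i(l)>0,\qquad |s_h(l')-s_h(l)|\le\frac{s_i(l')-s_i(l)}{t_0}\quad(h\ne i). \tag{2}$$

Suppose that $l\to_i l'$, and let $\varphi=\log(g_{l'}/g_l)$. For $t\in I_i$, let $\omega(t)$ be the maximum minus the minimum of $\varphi$ on the slice $\{x\in X:x_i=t\}$. Let $\Sigma$ be the sum of $\omega(t)$ over the *interior* elements of $I_i$, that is, all but the first and last.

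The values of $\varphi$ on successive slices lie in disjoint increasing intervals. Thus $s_i(l')-s_i(l)>\Sigma\ge0$ for every $z$. At most $t_0$ interior elements have $\omega(t)>\Sigma/t_0$, and there are at most $d^2$ pairs $l,l'$. We can therefore choose an interior $z_i$ with $\omega(z_i)\le\Sigma/t_0$ for all pairs with $l\to_i l'$. Do this for each $i$.

For $h\ne i$, the number $s_h(l')-s_h(l)$ is a difference of two values of $\varphi$ on the slice $x_i=z_i$. This proves (2).

Give the step $l\to_i l'$ the length $s_i(l')-s_i(l)$. Property 1 is immediate. For property 2, let $w$ be the largest length in the walk. The steps in coordinate $i$ together change $s_i$ by at least $w$ in absolute value. By (2), all other steps together change it by at most $(t_0-1)w/t_0<w$. ∎

*Proof (of Th. 2).* Any two types $p,q$ are joined by a *direct path*, meaning a path of edges along which every coordinate is monotone. To construct it, decrease $p_i$ for the smallest $i$ with $p_i>q_i$. If there is no such $i$, increase $p_i$ for the largest $i$ with $p_i<q_i$. Either move produces a type, and we repeat until we reach $q$. The path has at most $ab$ edges. By Lemma 4, its leaders form a walk once we omit the edges whose ends have equal leaders.

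We build the tree from the root. Let $Q$ be the set of types that reach the current node. It is defined by bounds on individual coordinates, so it contains the direct paths between its elements.

If all types in $Q$ have the same leader, make the node a leaf. By Lemma 3, $F$ is constant on $Q$.

Otherwise, some edge in $Q$ has ends with different leaders. Among these edges, choose $e_Q=(p,p+\mathbf 1_i)$ with the longest step. Let the node test whether the $i$-th coordinate exceeds $p_i$. This splits $Q$ into a nonempty lower part and a nonempty upper part.

We claim that the two parts share no leader. Take $q$ in the lower part and $q'$ in the upper part. Follow a direct path from $q$ to $p$, then $e_Q$, and then a direct path from $p+\mathbf 1_i$ to $q'$. The resulting walk has at most $2ab+1$ steps, and the step of $e_Q$ is a longest one. All steps in coordinate $i$ are upward, because $q_i\le p_i$ and $p_i+1\le q'_i$. Lemma 5 gives $\ell(q)\ne\ell(q')$.

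Distinct leaves therefore have distinct leaders, and there are at most $d$ leaves. ∎

## 4 Forests, Votes and Matching

### 4.1 Forests

**Theorem 3.** *For every function $G$ of the bins and all sufficiently large $N$, $\operatorname{sr}(M_{G,N})=L(G)$.*

*Proof.* Lemma 1 gives the upper bound. For the lower bound, set $B_i=b_1+\dots+b_i$ and $B_0=0$. Keep only the increasing instances, and only the hypotheses whose concatenated threshold lists are increasing. This submatrix is $M_{F,N}$ for a comparison rule $F$ with $a=k$ and $b=B_k$.

The types with $B_{i-1}\le p_i\le B_i$ for all $i$ correspond bijectively to the bin vectors $(p_i-B_{i-1})_i$. On these types $F$ agrees with $G$, and every comparison is either constant or an axis-aligned split. Every tree for $F$ thus restricts to a tree for $G$, and Th. 1 applies. ∎

**Corollary 1.** *The class "at least $t$ of $k$ stumps on distinct features fire" has sign rank $\binom{k+1}{t}$ on all sufficiently large domains.*

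*Proof.* For $t=0$ and $t=k+1$, the function is constant. For $1\le t\le k$, symmetry shows that the tree sizes satisfy $L_{k,t}=L_{k-1,t}+L_{k-1,t-1}$. ∎

### 4.2 Approximate Representation

In learning, small error usually suffices. Following Chornomaz, Moran, and Waknine (2025), define the *approximate sign rank* $\operatorname{sr}_\varepsilon(M)$ as the least $d$ for which there are $u_x\in\mathbb R^d$ with the following property. For every column $y$ and every distribution on the rows, some $v\in\mathbb R^d$ satisfies
$$\Pr_x\bigl[M(x,y)\langle u_x,v\rangle\le0\bigr]\le\varepsilon .$$
Let $L_\varepsilon(G)$ be the least $s$ such that some distribution on trees with at most $s$ leaves errs with probability at most $\varepsilon$ on every input. Define $L_\varepsilon(F)$ likewise.

**Theorem 4.** *Let $0\le\varepsilon<1/2$ and $\delta>0$, and let $D$ be the number of bin vectors of $G$. For all sufficiently large $N$,*
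$$\operatorname{sr}_\varepsilon(M_{G,N})\ge L_\varepsilon(G),\qquad \operatorname{sr}_{\varepsilon+\delta}(M_{G,N})\le\Bigl\lceil\frac{\ln(2D)}{2\delta^2}\Bigr\rceil L_\varepsilon(G).$$

*Proof.* For the upper bound, sample $\lceil\ln(2D)/(2\delta^2)\rceil$ trees from an optimal distribution. By Hoeffding's inequality and a union bound, some sample has error frequency at most $\varepsilon+\delta$ on every bin vector. Concatenate the row embeddings that Lemma 1 gives for these trees. For any column and any distribution on the rows, one of the trees has error at most $\varepsilon+\delta$.

For the lower bound, pass to the submatrix $M_{F,N}$ from the proof of Th. 3. Restricting trees shows that $L_\varepsilon(F)\ge L_\varepsilon(G)$. Let $d=L_\varepsilon(F)-1$, which we may assume is positive. There are finitely many rules, so by compactness there is an $\eta>0$ such that every distribution on trees with at most $d$ leaves has error above $\varepsilon+\eta$ on some type.

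Suppose that vectors $u_x\in\mathbb R^d$ achieve error $\varepsilon$. By the minimax theorem, each column $y$ has a distribution on vectors $v$ that errs on every row with probability at most $\varepsilon$. The vectors that err on a given row form a halfspace through the origin, and these halfspaces have VC dimension at most $d$.

By uniform convergence (Vapnik and Chervonenkis 1971), we can replace the distribution by a list $v_y^1,\dots,v_y^t$ with error frequency at most $\varepsilon+\eta$ on every row. Here $t$ depends only on $d$ and $\eta$. All $u_x$ are nonzero, so a small perturbation of these vectors makes all scores nonzero without creating errors.

By Ramsey's theorem, there is a subdomain of size $N_0$ on whose disjoint pairs each $\operatorname{sign}\langle u_x,v_y^h\rangle$, $h\in[t]$, depends only on the type. It thus defines a comparison rule $F_h$, and Th. 2 gives $L(F_h)\le d$. The uniform distribution on the corresponding trees has error at most $\varepsilon+\eta$ on every type, a contradiction. ∎

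**Corollary 2.** *Let $k=2h-1$ and $0<\gamma\le1/2$. On all sufficiently large domains, the majority of $k$ stumps has $\operatorname{sr}_{1/2-\gamma}\ge\gamma\,2^{\gamma h}/(k+1)$.*

*Proof.* Let $z\in\{0,1\}^k$ be uniform among the vectors with $h-1$ ones. Obtain $z'$ by flipping one of its $h$ zeros at random. Some tree with at most $s=L_{1/2-\gamma}$ leaves is correct on both with probability at least $2\gamma$. Whenever it is, its path on $z$ reads the flipped bit.

A path that reads more than $\gamma h$ distinct bits is followed by at most $2^{k-\gamma h}$ inputs. Moreover, $\binom{k}{h-1}\ge2^k/(k+1)$. If the path on $z$ reads at most $\gamma h$ bits, it reads the flipped one with probability at most $\gamma$. Hence
$$2\gamma\le s(k+1)2^{-\gamma h}+\gamma ,$$
and Th. 4 completes the proof. ∎

### 4.3 Votes

**Theorem 5.** *For every voting rule $f$ as in Sec. 2.2, the largest rank of a tournament produced by $f$ equals the decision tree size $L(f)$. For the majority of an odd number $k$ of voters, it is $\binom{k+1}{(k+1)/2}$.*

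*Proof.* For the lower bound, view $f$ as a function of $k$ stumps. Create one item for each row and one for each column of $M_{f,N}$. Voter $i$ orders the items by their $i$-th entry and breaks ties by placing columns above rows. The tournament then contains $M_{f,N}$ as a submatrix, and Th. 3 applies.

For the upper bound, let an optimal tree query $z_i$ first. The two restrictions of $f$ satisfy $f_-(z)=-f_+(-z)$, so each has tree size $L(f)/2$. By Lemma 1, some model $m_+$ of this dimension represents $f_+$ on pairs of items. The matrix
$$\kappa^{\,r_i(x)-r_i(y)}m_+(x,y)-\kappa^{\,r_i(y)-r_i(x)}m_+(y,x)$$
is skew-symmetric, has rank at most $L(f)$, and has the required signs for large $\kappa$. Cor. 1 gives the value for majority. ∎

Averaging the voters' scores always gives rank at most $2$. In contrast, majority votes of $3$, $5$ and $11$ voters can require rank $6$, $20$ and $924$.

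Combining models at different scales also settles Conjecture 1 of Rajkumar, Veerathu, and Mir (2021). A tournament is *doubly regular* if all nodes have equally many out-neighbors and all pairs of nodes have equally many common out-neighbors. Its *cone* has one more node, which beats all others. The conjecture asserts that such a cone on $n$ nodes cannot be represented in rank $n/2$.

**Theorem 6.** *For every $j\ge1$, some cone of a doubly regular tournament has $4^j$ nodes and rank at most $2(3^j-1)$. The conjecture therefore fails for $n=4^j$ with $j\ge5$.*

*Proof.* Let
$$A=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad R=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}3&1&1&1\\1&-1&3&-1\\1&3&-1&-1\\1&-1&-1&3\end{pmatrix}.$$
Set $W=A\otimes A$ and $C=A\otimes R+R\otimes I$. Since $AR=-RA$, we have $W^2=4I$, $C^2=-3I$ and $WC=-CW$. The symmetric matrix $B$ has the signs of $W$. It annihilates $(1,-1,-1,-1)^T$, so its rank is at most $3$.

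Start with $S_0=P_0=(0)$ and define
$$S_{j+1}=W\otimes S_j+C\otimes I,\qquad P_{j+1}=B\otimes P_j+\delta_j\,C\otimes E,$$
where $E$ is the all-ones matrix and $\delta_j>0$ is small. By induction, $S_j$ is skew-symmetric, has entries $\pm1$ off the diagonal, and satisfies $S_j^2=-(4^j-1)I$. Likewise, $P_j$ is skew-symmetric with the signs of $S_j$. Since $\operatorname{rank}P_{j+1}\le3\operatorname{rank}P_j+4$, we get $\operatorname{rank}P_j\le2(3^j-1)$.

Conjugate both matrices by a diagonal sign matrix so that the first node beats all others. Then $S_j+I$ is a normalized skew Hadamard matrix, and deleting its first node leaves a doubly regular tournament (Reid and Brown 1972). For $j\ge5$ we have $2(3^j-1)\le4^j/2$. A small skew-symmetric perturbation raises the rank to exactly $4^j/2$ if desired. ∎

### 4.4 Keyword Matching

**Theorem 7.** *For all $a,b\ge1$ and all sufficiently large $N$, $\operatorname{sr}(K_{a,b,N})=2\binom{a+b}{a}-1$.*

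*Proof.* For the upper bound, use induction on $a+b$. Dimension $1$ suffices when $a=0$ or $b=0$. Let $m_+$ represent the problem with $y_1$ removed, and $m_-$ the problem with $x_1$ removed. For large $\kappa$,
$$\kappa^{\,x_1-y_1}m_++\kappa^{\,y_1-x_1}m_--\sqrt\kappa$$
represents $K_{a,b,N}$. Pascal's identity gives the bound.

For the lower bound, take a model of dimension $d\le 2D-1$, where $D=\binom{a+b}{a}$. Apply the construction of Sec. 3.2 with $F\equiv1$. All leaders are then positive, that is, they have $\sigma_l=1$.

*Every edge has a negative term.* Let $e=(p,p+\mathbf 1_i)$ and $j=p_i+1$. Consider the order pattern of type $p$ whose only tie is $x_i=y_j$. At a pair with this pattern, $m<0$. Some negative index $\ell(e)$ therefore satisfies $T_l\le d\,T_{\ell(e)}$ for all positive $l$. By (H), this holds at every pair with this pattern.

Repeat the proof of Lemma 4, but move $y_j$ to $x'_i$. The ratio $T_{\ell(p+\mathbf 1_i)}/T_{\ell(e)}$ exceeds $d$ at $(x,y)$ and is at most $d$ at $(x',y)$. If we move $y_j$ to $x_i$ instead, then $T_{\ell(p)}/T_{\ell(e)}$ exceeds $d$ at $(x',y)$ and is at most $d$ at $(x,y)$. Hence
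$$\ell(p)\to_i\ell(e)\to_i\ell(p+\mathbf 1_i). \tag{3}$$

By (3), the ends of every edge have different leaders. The tree from the proof of Th. 2 thus has one leaf per type, which gives $D$ distinct positive terms. It remains to show that the indices $\ell(e_Q)$ of its $D-1$ internal nodes are distinct. Let $Q\ne Q'$ be two such nodes.

*Case 1: neither node is an ancestor of the other.* Say that $Q$ lies in the lower part and $Q'$ in the upper part of their lowest common ancestor. Take the walk from the proof of Th. 2 at this ancestor, from the upper end of $e_Q$ to the lower end of $e_{Q'}$. Using (3), prepend an upward step from $\ell(e_Q)$ and append an upward step to $\ell(e_{Q'})$.

The walk now has at most $t_0$ steps. By property 1 of Lemma 5, the step of the ancestor's edge is still a longest one. Property 2 gives $\ell(e_Q)\ne\ell(e_{Q'})$.

*Case 2: $Q'$ is a descendant of $Q$.* Assume that $Q'$ lies in the upper part of $Q$; the other case is symmetric. Write $e_Q=(p,p^+)$ with $p^+=p+\mathbf 1_i$, and $e_{Q'}=(q,q+\mathbf 1_h)$. First step up from $\ell(e_Q)$ to $\ell(p^+)$.

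If $p^+_h\le q_h$, follow a direct path to $q$ and step up to $\ell(e_{Q'})$. Otherwise, follow a direct path to $q+\mathbf 1_h$ and step down to $\ell(e_{Q'})$. Since $q_i\ge p_i^+$, the steps within each coordinate have the same direction. Lemma 5 again gives $\ell(e_Q)\ne\ell(e_{Q'})$.

We have found $D$ positive and $D-1$ negative terms, so $d\ge2D-1$. ∎

## 5 Related Work

Earlier lower bounds on sign rank use counting (Alon, Frankl, and Rödl 1985), spectral arguments (Forster 2002), pattern matrices (Razborov and Sherstov 2010), or topology (Frick, Hosseini, and Vasileuski 2026). Hatami et al. (2022) study the limits of the classical methods. Bun and Juvekar (2026) prove lower bounds for intersections, and Bindua et al. (2026) for approximate sign rank. Our results differ in that they give the exact sign rank for every outer function of the comparisons.

The bound $\Omega(k\log k)$ from the introduction combines counting with the theorem of Erdős and Moser (1964) that $O(n/\log n)$ voters produce any tournament on $n$ nodes. For keyword matching with $a=1$, the upper bound $2b+1$ is due to Alon, Frankl, and Rödl (1985); see Bangachev et al. (2026) for its role in retrieval. The results of Göös et al. (2025) give $2^{O(a+b)}$ in general.

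Using Ramsey's theorem to enforce order invariance is a classical idea (Yao 1981; Moran, Snir, and Manber 1985). Alon et al. (2019) applied it to private learning. Lemma 2 is a version for tuples of known results on extracting rapidly growing subsequences of numbers and vectors (Bukh and Matoušek 2014; Pór 2018). The new part of our argument is the recovery of a decision tree from the dominant terms.

## 6 Conclusion

On large domains, a bilinear model for a comparison rule needs exactly as many dimensions as a decision tree needs leaves. This determines the dimension for forests and voting rules, and an extension of the proof determines it for keyword matching. For the majority of stumps, the dimension remains exponential when a fixed error below $1/2$ is allowed.

The domain size in our lower bounds comes from Ramsey's theorem and is very large. Our results therefore do not determine the dimension on domains of moderate size. Finding the true threshold is left for future work, as are rules that depend on ties in a general way and feature maps that are themselves random.

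## References

- Alon, N.; Frankl, P.; and Rödl, V. 1985. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- Alon, N.; Livni, R.; Malliaris, M.; and Moran, S. 2019. Private PAC learning implies finite Littlestone dimension. *STOC*.
- Bangachev, K.; Bresler, G.; Kogan, J.; and Polyanskiy, Y. 2026. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
- Ben-David, S.; Eiron, N.; and Simon, H. U. 2002. Limitations of learning via embeddings in Euclidean half spaces. *JMLR* 3.
- Bindua, R.; Hatami, H.; Karimi, H.; and Robere, R. 2026. Lower bounds for approximate sign rank. arXiv:2605.01038.
- Bukh, B., and Matoušek, J. 2014. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Math. J.* 163.
- Bun, M., and Juvekar, M. 2026. UPP$^{\text{cc}}$ is not closed under intersection. arXiv:2610.37634.
- Chen, S., and Joachims, T. 2016. Modeling intransitivity in matchup and preference data. *WSDM*.
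- Chornomaz, B.; Moran, S.; and Waknine, T. 2025. On reductions and representations of learning problems in Euclidean spaces. *STOC*.
- Erdős, P., and Moser, L. 1964. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci.* 9.
- Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS* 65.
- Frick, F.; Hosseini, K.; and Vasileuski, A. 2026. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.
- Göös, M.; Harms, N.; Imbach, V.; and Sokolov, D. 2025. Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022.
- Hatami, H.; Hatami, P.; Pires, W.; Tao, R.; and Zhao, R. 2022. Lower bound methods for sign-rank and their limitations. *RANDOM*.
- Moran, S.; Snir, M.; and Manber, U. 1985. Applications of Ramsey's theorem to decision tree complexity. *JACM* 32.
- Pór, A. 2018. Universality of vector sequences and universality of Tverberg partitions. arXiv preprint.
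- Rajkumar, A.; Veerathu, V.; and Mir, A. B. 2021. A theory of tournament representations. arXiv:2110.05188.
- Razborov, A. A., and Sherstov, A. A. 2010. The sign-rank of AC⁰. *SIAM J. Comput.* 39.
- Reid, K. B., and Brown, E. 1972. Doubly regular tournaments are equivalent to skew Hadamard matrices. *J. Combin. Theory A* 12.
- Vapnik, V. N., and Chervonenkis, A. Ya. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
- Vidal, T., and Schiffer, M. 2020. Born-again tree ensembles. *ICML*.
- Yao, A. C. 1981. Should tables be sorted? *JACM* 28.
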